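# QUASICONVEX EQUALITY CONSTRAINTS AND LINEAR-FRACTIONAL MAPS

Claude

*Autonomous unpublished manuscript*

Consider a continuous map from an open convex set into $\mathbb R^n$, $n\ge2$, whose range has an interior point. We show that it is linear-fractional if its scalarizations by $n+3$ fixed multipliers are quasiconvex, provided every open half-space contains at least two of the multipliers. No other set of at most $n+3$ multipliers has this property. Differentiability is not assumed. The result follows from an algebraic sufficient condition for generating sets of any size, and this condition is also necessary when $n=2$.

## 1. Introduction

Optimality conditions for a cone constraint $-g(x)\in S$ can be obtained without a constraint qualification if $g$ has suitable convexity properties. Borwein and Wolkowicz [6] treated $S$-convex maps. Craven, Glover and Zlobec [7], and Glover [10] in the nondifferentiable case, require only that $vg$ be pseudoconvex or strictly quasiconvex for each $v$ in a generating set $H$ of the dual cone. These properties are not preserved by addition, so the class of constraints obtained depends on $H$.

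Consider in particular an equality constraint, that is $S=\{0\}\subset\mathbb R^n$. An $S$-convex map is then affine. The hypothesis of [10] also admits every linear-fractional map, whatever $H$ may be. We ask for which generating sets it admits nothing else, among maps whose range has an interior point. We call such a generating set rigid.

The characterizations of linear-fractional maps known to us start from two-sided information: certain segments, lines or level sets are assumed to remain straight. Páles [14] treats maps taking each open segment into the open segment between the images of its ends, which is a condition on all scalarizations. Related local forms of the fundamental theorem of projective geometry appear in [17] and [3]. Artstein-Avidan and Slomka [4] need only the lines through $n+2$ suitable points. In web geometry, a planar diffeomorphism that keeps four transversal families of lines straight is projective [5]. A generating set, however, need not contain any pair $\pm v$. In that case no level set is assumed to be flat.

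We show that, for $n\ge2$, the least size of a rigid set is $n+3$. A set of this size is rigid precisely when each open half-space contains at least two of its elements (Theorem 4.4). The main step, taken in section 3, reduces the problem for continuous maps to a sufficient condition on quadratic maps (Theorem 3.4). In section 4 we also determine all rigid sets when $n=2$, show that the quadratic condition is not necessary when $n=5$, and derive a multiplier rule. We do not classify the rigid sets with more than $n+3$ elements when $n\ge3$.

## 2. Notation

Throughout, $X$ is a real normed space, $X_0\subset X$ is a non-empty open convex set, and $n\ge2$. We identify $\mathbb R^n$ with its dual and write $vy$ for the inner product and $vg$ for $v\circ g$. The open Euclidean ball with centre $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$. An *open half-space* of multipliers is a set $\{v:vw<0\}$ with $w\ne0$. The letter $C$ denotes positive constants which may change from line to line.

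A set $H\subset\mathbb R^n$ is *generating* if $\operatorname{cone}(\overline{co}\,H)=\mathbb R^n$, or equivalently if it meets every open half-space. Only the rays through its elements matter, so we take $H$ to consist of unit vectors, rescaling them when convenient. Every vector is a non-negative combination of elements of a generating set. If $H$ is finite and generating, then $\sum_{v\in H}\lambda_vv=0$ for some strictly positive $\lambda_v$, and

$$|y|\le C\max_{v\in H}vy\qquad(y\in\mathbb R^n).\tag{1}$$

A real function on $X_0$ is *quasiconvex* (QCX) if its sublevel sets are convex. As in [10], it is PCX(Dini) if $f(x)<f(a)$ implies $D^+f(a,x-a)<0$, where $D^+$ is the upper right Dini derivative.

A map $g:X_0\to\mathbb R^n$ is *$H$-QCX* if $vg$ is lower semi-continuous (l.s.c.) and QCX for each $v\in H$. This holds if each such $vg$ is l.s.c. and strictly quasiconvex [12], or continuous and PCX(Dini) [10, Theorem 3.6]. If $H$ is generating, all scalarizations of an $H$-QCX map are l.s.c., so the map is continuous.

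The map $g$ is *full* if $g(X_0)$ has non-empty interior. It is *linear-fractional* if $g=A/\alpha$, where $A:X\to\mathbb R^n$ and $\alpha:X\to\mathbb R$ are continuous and affine, and $\alpha>0$ on $X_0$. If also $X=\mathbb R^n$ and the $(n+1)\times(n+1)$ matrix of $(A,\alpha)$ is invertible, we call the map *projective*. Linear-fractional maps take segments onto segments. Hence they are $H$-QCX for every $H$, and a projective change of variable preserves the $H$-QCX property.

A generating set $H$ is *rigid* if, for all $X$ and $X_0$, every full $H$-QCX map is linear-fractional.

A *quadratic map* $Q:\mathbb R^n\to\mathbb R^n$ is one whose components are quadratic forms. It is *trivial* if $Q(u)=(\ell u)u$ for some linear functional $\ell$. It is *admissible* for $H$ if

$$(\forall v\in H)(\forall u\in\mathbb R^n)\qquad vu=0\ \Rightarrow\ vQ(u)\ge0.\tag{2}$$

Adding a trivial map does not affect (2). We say that $H$ satisfies *condition* (R) if every admissible quadratic map is trivial.

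**PROPOSITION 2.1.** *Let $H$ satisfy* (R). *Then*

*(i) some finite subset of $H$ satisfies* (R);

*(ii) $H\setminus L$ is generating for every line $L$ through $0$;*

*(iii) $H$ is not contained in the union of two complementary non-zero subspaces.*

*Proof.* (i) Take the unit sphere of a complement of the trivial maps in the space of quadratic maps. It is covered by the open sets $\{Q:vQ(u)<0\}$ with $v\in H$ and $vu=0$. Choose a finite subcover.

(ii) Let $\ell$ span $L$. If $w\ne0$ and $vw\ge0$ for all $v\in H\setminus L$, then $Q(u)=(\ell u)^2w$ is admissible. It is not trivial, since $n\ge2$.

(iii) Suppose $H\subset E_1\cup E_2$ for two such subspaces. Let $P$ be the linear map with $vP=v$ on $E_1$ and $vP=0$ on $E_2$. For $\ell\ne0$ the map $Q(u)=(\ell u)Pu$ is admissible. It is not trivial, since $P$ is not a multiple of the identity. □

## 3. Rigidity of generating sets

In the three lemmas of this section $H$ is a finite set satisfying (R). We first find a point at which $g$ has a surjective derivative. We use the following known results, in which $U\subset\mathbb R^N$ is open and convex.

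(a) The total variation of an integrable function $f$ on a ball is the integral over $t$ of the perimeter of $\{f<t\}$ in that ball (the coarea formula [2, Theorem 3.40]).

(b) Let $g:U\to\mathbb R^n$ have locally bounded variation, and let $Dg=M|Dg|$ be the polar decomposition of its derivative. Then $M$ has rank one almost everywhere with respect to the singular part of $|Dg|$ (Alberti [1]). The density of the absolutely continuous part of $Dg$ is almost everywhere the approximate derivative of $g$ [2, Theorem 3.83].

(c) A real QCX function on $U$ is Fréchet differentiable almost everywhere (Crouzeix [8]).

**LEMMA 3.1.** *Let $g:U\to\mathbb R^n$ be $H$-QCX. Let $\Omega$ be the set of $x\in U$ with the following property: for each non-empty $J\subset H$ with $0\notin co\,J$, there is $p\in U$ such that $vg(p)<vg(x)$ for all $v\in J$. If $\Omega\neq\emptyset$, then $g$ has a surjective Fréchet derivative at some point.*

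*Proof.* Call a linear map $M:\mathbb R^N\to\mathbb R^n$ *normal at* $x$ if

$$(\forall v\in H)(\forall p\in U)\qquad vg(p)<vg(x)\ \Rightarrow\ vM(p-x)\le0.\tag{3}$$

The set $\{vg<vg(x)\}$ is open, so the last inequality is strict whenever $vM\ne0$.

We first show that a non-zero $M$ which is normal at a point $x\in\Omega$ is surjective. Put

$$I=\{v\in H:vM\ne0\},\qquad \mathcal L=\Big\{\lambda\in\mathbb R^I:\sum_{v\in I}\lambda_vvM=0\Big\}.$$

Since $H$ is generating, $I$ is non-empty and $\mathcal L$ contains a strictly positive vector. Hence $\mathcal L$ is spanned by the extreme rays of $\mathcal L\cap\mathbb R_+^I$.

Let $\lambda$ generate such a ray, and let $J$ be its support. If $0\notin co\,J$, the definition of $\Omega$ and (3) give $p$ with $vM(p-x)<0$ for all $v\in J$. This contradicts $\lambda\in\mathcal L$. Thus $\sum\mu_vv=0$ for some non-zero $\mu\ge0$ supported in $J$. Then $\mu\in\mathcal L$, and by extremality $\mu$ is a multiple of $\lambda$.

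Consequently $\sum\lambda_vv=0$ for every $\lambda\in\mathcal L$. This says that $E_1=\operatorname{span}I$ and $E_2=\{v\in\mathbb R^n:vM=0\}$ meet only at $0$. Since $H\subset E_1\cup E_2$, they are complementary. Proposition 2.1(iii) gives $E_2=\{0\}$, so $M$ is surjective.

Next let $v\in H$. On a ball with closure in $U$, the function $vg$ is bounded and its convex sublevel sets have uniformly bounded perimeter. By (a), $g$ has locally bounded variation. Write $Dg=M|Dg|$ with $|M|=1$.

Fix $p\in U$. For $x$ in the open set $O=\{vg>vg(p)\}$ and $0<s<1$, quasiconvexity gives
$$vg(x)-vg(x-s(x-p))\ge0.$$
Divide by $s$ and let $s\downarrow0$ in the sense of distributions. We obtain $vM(x)(x-p)\ge0$ for $|Dg|$-almost every $x\in O$. Let $v$ range over $H$ and $p$ over a countable dense subset of $U$. By continuity of $g$, it follows that $M(x)$ is normal at $x$ for $|Dg|$-almost every $x$.

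The set $\Omega$ is open, and we have shown that $M$ has rank $n\ge2$ at $|Dg|$-almost every point of it. By (b), $Dg$ is absolutely continuous on $\Omega$.

Moreover $Dg$ does not vanish on $\Omega$. Indeed, for $x_0\in\Omega$ the fibre $g^{-1}(g(x_0))$ is a proper closed subset of $U$ contained in $\Omega$. It has a boundary point in $U$, and $g$ is not constant near that point.

Thus the approximate derivative of $g$ has rank $n$ on a set of positive Lebesgue measure. By (c) it is a Fréchet derivative at almost every point of this set. □

The next lemma extends an estimate from a ball to a larger one.

**LEMMA 3.2.** *There are constants $\theta\in(1,2]$, $\varepsilon_0>0$ and $C$, depending only on $H$, with the following property. Let $h$ be $H$-QCX on an open convex set $U\subset\mathbb R^n$ containing $cl\,B(z,r)$. If $0\le\varepsilon\le\varepsilon_0r$ and $|h(x)-x|\le\varepsilon$ on $cl\,B(z,r)$, then $|h(x)-x|\le C\varepsilon$ on $U\cap B(z,\theta r)$.*

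*Proof.* Replacing $h$ by $(h(z+r\,\cdot)-z)/r$, we may take $z=0$ and $r=1$. Since $H$ is finite, there is $\gamma<1$ such that
$$\min(|vx|,|v'x|)\le\gamma|x|$$
for all $x$ and all linearly independent $v,v'\in H$. Choose $\theta\in(1,2]$ and $\tau>0$ with $\theta\gamma\le1-6\tau$, and put $\varepsilon_0=\tau^2$.

Let $x\in U\cap B_\theta$, and let $v\in H$ satisfy $|vx|\le1-6\tau$. For $2\varepsilon/\tau<s<3\tau$ put
$$q=(vx-s)v,\qquad p=q+\tau(q-x).$$
Then $|q|\le1-3\tau$ and $|p|\le1$. Also $vq-vp=\tau s>2\varepsilon$, so $vh(q)>vh(p)$. As $q$ lies between $p$ and $x$, quasiconvexity gives
$$vh(x)\ge vh(q)\ge vx-s-\varepsilon.$$
Letting $s\downarrow2\varepsilon/\tau$, we get $v(x-h(x))\le(1+2/\tau)\varepsilon$.

The elements of $H$ which we have excluded lie on a single line $L$. By Proposition 2.1(ii) we may apply (1) to $H\setminus L$. Only finitely many subsets of $H$ occur, so the constant does not depend on $x$. □

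We now identify the limits of small $H$-QCX perturbations of the identity.

**LEMMA 3.3.** *Let $h_k(x)=x+\varepsilon_k\xi_k(x)$ be $H$-QCX on $B_r\subset\mathbb R^n$, where $0<\varepsilon_k\to0$ and the $\xi_k$ are uniformly bounded. Then a subsequence of $(\xi_k)$ converges, uniformly on compact sets, to a map of the form $x\mapsto b+Ax+(\ell x)x$ with $A$ and $\ell$ linear.*

*Proof.* By rescaling we may take $r=1$ and $|\xi_k|\le1$. In parts (i) to (iii) we fix $\rho\in(0,1/5)$, drop the index $k$, and assume $\varepsilon<\rho/4$. Constants depend only on $H$ and $\rho$.

(i) *Level sets have small slope.* Let $x\in B_{1-\rho}$ and $v\in H$, and put
$$K=\{p\in B_1:vh(p)<vh(x)\}.$$
This open convex set omits $x$. It contains every $p\in B_1$ with $v(p-x)<-2\varepsilon$, in particular $x-\rho v$. Choose a unit vector $\nu$ with $\nu(p-x)\le0$ on $K$.

If $\nu\ne v$, the unit vector $e=(\nu-v)/|\nu-v|$ satisfies $\nu e=-ve=|\nu-v|/2$. Thus $x+\rho e\notin K$, which forces $|\nu-v|\le4\varepsilon/\rho$. Hence $v(x'-x)\le C\varepsilon|x'-x|$ for all $x'\in B_1\cap cl\,K$. Equivalently,

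$$v(\xi(x)-\xi(x'))\le C|x-x'|+\varepsilon^{-1}v(h(x)-h(x')).\tag{4}$$

In particular (4) holds if $vh(x')<vh(x)$.

Let $E$ be the countable set of numbers $c$ such that $\{vh=c\}$ has an interior point for some $v\in H$. Then (4) also holds if $vh(x')=vh(x)=c\notin E$. Indeed, the convex set $\{vh\le c\}$ has interior points arbitrarily near $x'$. If $x'\notin cl\,K$, these would give a non-empty open set on which $vh=c$.

(ii) *Second differences.* For $y\in B_{1-2\rho}$, apply Brouwer's theorem to $x\mapsto y-\varepsilon\xi(x)$ on $cl\,B(y,\varepsilon)$. This gives a point $\varphi(y)$ with $h(\varphi(y))=y$ and $|\varphi(y)-y|\le\varepsilon$. Fix any such choice and put $W(y)=\xi(\varphi(y))$. By (4), applied in both orders,

$$|v(W(y)-W(y'))|\le C(|y-y'|+\varepsilon)\quad\text{if } v\in H \text{ and } vy=vy'\notin E.\tag{5}$$

Fix $v\in H$. By Proposition 2.1(ii) we can write $v=\sum\lambda_jv_j$, where $v_1,\dots,v_n\in H\setminus\mathbb Rv$ is a basis. At least two coefficients are non-zero, say $\lambda_1$ and $\lambda_2$. Let $(e_j)$ be the dual basis, and for $z\in\mathbb R^n$ put
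$$a=(vz/\lambda_1)e_1,\qquad b=-(vz/\lambda_2)e_2.$$

There is $c_0\in(0,\rho)$ such that all the points used below lie in $B_{1-2\rho}$ when $y\in B_{1-3\rho}$ and $|z|\le c_0$. For fixed $z$, all the levels involved avoid $E$ provided $y$ lies outside a countable union of hyperplanes.

Each $v_j$ annihilates $a$ or $b$. Applying (5) to each $v_j$ and summing, we find
$$\big|v\big(W(y+a+b)-W(y+a)-W(y+b)+W(y)\big)\big|\le C(|z|+\varepsilon).$$
Now $v(a+b)=0$, $va=vz$ and $vb=-vz$. By (5) we may therefore replace $y+a+b$, $y+a$ and $y+b$ by $y$, $y+z$ and $y-z$ respectively. Since $H$ spans $\mathbb R^n$,

$$|W(y+z)-2W(y)+W(y-z)|\le C(|z|+\varepsilon)\tag{6}$$

for each $|z|\le c_0$ and almost every $y\in B_{1-3\rho}$.

(iii) *Equicontinuity.* Let $0<|z|\le c_0$, and let $m$ be the largest integer with $2^m|z|\le c_0$. Put $D_j=W(y+2^jz)-W(y)$. For almost every $y\in B_{1-4\rho}$, (6) gives
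$$|D_{j+1}-2D_j|\le C(2^j|z|+\varepsilon)\qquad(0\le j<m).$$
Hence
$$|D_0|\le2^{1-m}+C(m|z|+\varepsilon)\le C(|z|^{1/2}+\varepsilon).$$
Using $|W|\le1$ for larger increments, we conclude that

$$|W(y)-W(y')|\le C(|y-y'|^{1/2}+\varepsilon)\tag{7}$$

for a dense set of pairs $(y,y')$ in $B_{1-4\rho}\times B_{1-4\rho}$.

Now take any $x,x'\in B_{1-5\rho}$ and $v\in H$. Choose a pair satisfying (7) with
$$|y-h(x)|<\varepsilon^2,\quad |y'-h(x')|<\varepsilon^2,\quad vy<vh(x),\quad vy'>vh(x').$$
Apply (4) to $(x,\varphi(y))$ and to $(\varphi(y'),x')$. This gives
$$v(\xi(x)-W(y))\le C\varepsilon,\qquad v(W(y')-\xi(x'))\le C\varepsilon.$$
Together with (7) and (1), these inequalities yield
$$|\xi(x)-\xi(x')|\le C(|x-x'|+\varepsilon)^{1/2}.$$
Each $\xi_k$ is continuous, $\varepsilon_k\to0$, and $\rho$ is arbitrary. So the sequence is equicontinuous on compact sets. Passing to a subsequence, we have $\xi_k\to\eta$ uniformly on compact sets.

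(iv) *The limit.* Let $v\in H$, and let $x^\pm\in B_1$ satisfy $vx^+=vx^-$. Write $x$ for their midpoint, and put
$$t=\tfrac12v(\eta(x^-)-\eta(x^+)),\qquad x_k^\pm=x^\pm\pm\varepsilon_ktv.$$
The points $x_k^\pm$ also have midpoint $x$. For both signs,
$$vh_k(x_k^\pm)=vx+\tfrac12\varepsilon_k\,v(\eta(x^+)+\eta(x^-))+o(\varepsilon_k).$$
Quasiconvexity of $vh_k$ gives $v\eta(x)\le\frac12v(\eta(x^+)+\eta(x^-))$. Thus $v\eta$ is convex along every line on which $v$ is constant.

A mollification $\eta_\delta$ has the same property on a smaller ball. Hence $u\mapsto D^2\eta_\delta(x)(u,u)$ is admissible, and by (R)
$$D^2\eta_\delta(x)(u,u')=(\ell_xu)u'+(\ell_xu')u,$$
where $\ell_x$ is smooth in $x$. For independent $u,u'$, symmetry of the third derivative gives $2(\partial_{u'}\ell)u=(\partial_u\ell)u'$. Interchanging $u$ and $u'$ shows that both sides vanish.

Therefore $\ell$ is constant, and $\eta_\delta$ has the stated form. The maps of this form make up a finite-dimensional space, so $\eta$ has this form too. □

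We can now prove the main result of this section.

**THEOREM 3.4.** *Every set $H$ satisfying* (R) *is rigid.*

*Proof.* By Proposition 2.1 we may assume that $H$ is finite. Let $g:X_0\to\mathbb R^n$ be $H$-QCX. We treat three cases in turn.

(i) *Suppose $X=\mathbb R^n$ and $g$ has an invertible Fréchet derivative at some point.* We show that $g$ is projective.

After an affine change of variable and subtraction of a constant, we have $g(0)=0$ and $g'(0)=\mathrm{id}$. The maps $g_k(x)=kg(x/k)$ then tend to the identity uniformly on $B_3$.

Let $\mathcal N$ be a compact neighbourhood of the identity in the projective group. Take it so small that each $T\in\mathcal N$ and its inverse are defined on $cl\,B_2$, with $T^{-1}(cl\,B_2)\subset B_3$. Choose $T_k\in\mathcal N$ minimizing
$$\max_{|x|\le1}|g_k(x)-T(x)|,$$
and call the minimum $\varepsilon_k$. Then $\varepsilon_k\to0$ and $T_k\to\mathrm{id}$.

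Suppose $\varepsilon_k>0$ for all large $k$. Choose $r<1<r'<\theta r$, with $\theta$ as in Lemma 3.2. For large $k$, the map $h_k=g_kT_k^{-1}$ is $H$-QCX on $B_2$, and
$$cl\,B_r\subset T_k(cl\,B_1)\subset cl\,B_{r'}.$$
Thus $|h_k-\mathrm{id}|\le\varepsilon_k$ on $cl\,B_r$. By Lemma 3.2, $|h_k-\mathrm{id}|\le C\varepsilon_k$ on $B_{\theta r}$. By Lemma 3.3, along a subsequence,
$$h_k(x)=x+\varepsilon_k\big(b+Ax+(\ell x)x\big)+o(\varepsilon_k)$$
uniformly on $cl\,B_{r'}$. The projective maps
$$P_k(x)=\frac{x+\varepsilon_k(b+Ax)}{1-\varepsilon_k\,\ell x}$$
have the same expansion. Hence $|g_k-P_kT_k|=o(\varepsilon_k)$ on $cl\,B_1$. Since $P_kT_k\in\mathcal N$ for large $k$, this contradicts the choice of $T_k$.

So some $\varepsilon_k$ is zero, and $g$ agrees near $0$ with a projective map $T$. Let $\alpha$ be its denominator, with $\alpha(0)>0$, and put $X_+=X_0\cap\{\alpha>0\}$. The map $h=gT^{-1}$ is $H$-QCX on the open convex set $V=T(X_+)$. The interior $G$ of $\{h=\mathrm{id}\}$ is non-empty.

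Suppose $G\ne V$. Take $z\in G$ so close to a boundary point of $G$ in $V$ that $cl\,B(z,s)\subset V$, where $s=\operatorname{dist}(z,V\setminus G)$. Lemma 3.2 with $\varepsilon=0$ gives $V\cap B(z,\theta s)\subset G$, a contradiction. Hence $g=T$ on $X_+$.

Finally, $T$ is unbounded near every zero of $\alpha$, whereas $g$ is continuous. Therefore $X_+=X_0$.

(ii) *Suppose $X$ is finite-dimensional and the set $\Omega$ of Lemma 3.1 is non-empty.* We show that $g$ is linear-fractional.

By that lemma $g$ has a surjective derivative $M$ at some point $a$. Let $Z$ be any complement of $\ker M$. By (i) there is a linear functional $\ell=\ell_Z$ on $Z$ such that

$$g(a+z)-g(a)=\frac{Mz}{1+\ell z},\qquad 1+\ell z>0,\tag{8}$$

for all $z\in Z\cap(X_0-a)$.

Every $z\notin\ker M$ belongs to some such $Z$. Applying (8) to small multiples of $z$ shows that $\ell(z)=\ell_Zz$ does not depend on $Z$. This function $\ell$ is homogeneous, and it is additive on pairs $z,z'$ with $Mz,Mz'$ independent. For such a pair and $y\in\ker M$,
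$$\ell(z+y)+\ell(z')=\ell(z+z'+y)=\ell(z)+\ell(z'+y).$$
Since $n\ge2$, it follows that $\kappa(y)=\ell(z+y)-\ell(z)$ is the same for all $z\notin\ker M$. Consequently $\kappa$ is additive and homogeneous.

For any one complement $Z$, the linear functional $\ell_Z\oplus\kappa$ therefore extends $\ell$ to $X$. By density, $1+\ell z\ge0$ on the open set $X_0-a$, so this inequality is strict. By continuity, (8) holds on all of $X_0-a$.

(iii) *Suppose $X$ is arbitrary and $g$ is full.* Choose $a$ with $g(a)\in int\,g(X_0)$. If $\emptyset\neq J\subset H$ and $0\notin co\,J$, there is $w$ with $vw<0$ for all $v\in J$. Choose $p_J\in X_0$ with $g(p_J)=g(a)+tw$ for some $t>0$.

Let $Z$ be any finite-dimensional subspace containing all the vectors $p_J-a$. By (ii), $g$ is linear-fractional on $X_0\cap(a+Z)$, and it is not constant there. So it has the form (8) on $Z$, with linear maps $M_Z\ne0$ and $\ell_Z$.

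These maps are uniquely determined by $g$, so they are compatible as $Z$ varies. They define linear maps $M$ and $\ell$ on $X$ for which (8) holds. The functional $\ell$ is bounded below near $0$, and is therefore continuous. Continuity of $M$ now follows from (8) and the continuity of $g$. □

**REMARK 3.5.** Comparing a map with its best approximation and passing to a linearized problem is the improvement-of-flatness method, which goes back to De Giorgi; see Savin [16]. The passage from (6) to (7) is Zygmund's classical argument. Estimates of the same type hold for quasiconformal vector fields (Reimann [15]). Here Lemma 3.2 allows the approximation to be improved on the same ball, which forces the error to vanish.

**REMARK 3.6.** Páles [14, Theorem 2] needs neither continuity nor fullness, only a non-collinear range, but his hypothesis concerns all directions. For finite $H$ neither assumption can be omitted. Choose $w$ with $|vw|\ge1$ for all $v\in H$.

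If $w'$ is independent of $w$, the curve $g(t)=tw+t^2w'$ is $H$-QCX near $0$. Its range is not collinear, and it is not linear-fractional.

On $B_1\times\mathbb R$, put $g(x,0)=x$ and $g(x,t)=(\operatorname{sgn}t)w$ for $t\ne0$. This map is full and $vg$ is QCX for each $v\in H$, but it is discontinuous.

The restriction $n\ge2$ is also needed, since every monotone function of one variable is QCX together with its negative.

## 4. Applications to equality constraints

We now decide when small generating sets are rigid, and then return to the programming problem.

### (A) The smallest rigid sets

**LEMMA 4.1.** *Let $H$ be generating, and suppose some open half-space contains only one element of $H$. Then $H$ is not rigid.*

*Proof.* Let $v_1$ be the only element of $H$ with $v_1w<0$. Put
$$g(x)=x+(v_1x)^2w,\qquad X_0=\{x\in\mathbb R^n:1+2(v_1w)(v_1x)>0\}.$$
For $v\in H\setminus\{v_1\}$ the function $vg$ is convex. The function $v_1g$ is a function of $v_1x$ with positive derivative. So $g$ is $H$-QCX, and it is full because $g'(0)=\mathrm{id}$. If $g$ were linear-fractional it would equal $x/(1+\ell x)$. But $g(x)$ is not always parallel to $x$. □

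**LEMMA 4.2.** *Suppose any $n$ of the vectors $v_1,\dots,v_{n+2}$ are independent. If $Q$ is a quadratic map and $v_iQ$ vanishes on $\ker v_i$ for each $i$, then $Q$ is trivial.*

*Proof.* Choose coordinates in which $v_ix$ is a multiple of $x_i$ for $i\le n$, and $v_{n+1}x=\sum x_i$. Then $v_{n+2}x=\sum t_ix_i$, where the $t_i$ are distinct and non-zero.

Each form $v_iQ$ is divisible by $v_i$. After subtracting a trivial map we may assume $v_{n+1}Q=0$. Thus $Q_i(x)=x_i\sum_ja_{ij}x_j$ with $(a_{ij})$ skew-symmetric. For suitable $m_i$,
$$v_{n+2}Q(x)=\sum_{i<j}(t_i-t_j)a_{ij}x_ix_j=\Big(\sum t_ix_i\Big)\Big(\sum m_ix_i\Big).$$
The coefficients of the squares give $m_i=0$ for all $i$. Hence all $a_{ij}=0$. □

For $s=(s_1,\dots,s_4)$ strictly increasing, define the cross-ratio
$$\chi(s)=\frac{(s_2-s_1)(s_4-s_3)}{(s_4-s_1)(s_3-s_2)}.$$

**LEMMA 4.3.** *Let $s$ and $t$ be strictly increasing quadruples with $\chi(s)\ge\chi(t)$. Put $\omega_k=\prod_{l\ne k}(t_k-t_l)^{-1}$. If $q$ is a polynomial of degree at most two which is non-negative on $\mathbb R$, then*
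$$\Lambda(q)=\sum_{k=1}^4\omega_ks_kq(t_k)\ge0.$$
*The inequality is strict if $\chi(s)>\chi(t)$ and $q\ne0$.*

*Proof.* Consider the symmetric form $\beta(\pi,\pi')=\Lambda(\pi\pi')$ on polynomials of degree at most one. Put $\pi_k(\tau)=\tau-t_k$ and $\sigma_{kl}=(s_k-s_l)/(t_k-t_l)>0$. Then
$$\beta(\pi_i,\pi_j)=\sigma_{kl}\qquad\text{whenever }\{i,j,k,l\}=\{1,2,3,4\}.$$
Since $\pi_2$ is a convex combination of $\pi_1$ and $\pi_3$, we have $\beta(\pi_2,\pi_2)>0$.

The bases $(\pi_1,\pi_3)$ and $(\pi_2,\pi_4)$ have the same orientation. So the determinant of $\beta$ has the sign of
$$\sigma_{12}\sigma_{34}-\sigma_{14}\sigma_{23}=\sigma_{14}\sigma_{23}\big(\chi(s)/\chi(t)-1\big).$$
Thus $\beta$ is positive semidefinite, and it is definite if $\chi(s)>\chi(t)$. Finally, $q$ is a sum of squares of polynomials of degree at most one. □

**THEOREM 4.4.** *Let $n\ge2$, and let $H\subset\mathbb R^n$ be a generating set with at most $n+3$ elements. The following are equivalent:*

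*(a) $H$ is rigid;*

*(b) $H$ satisfies* (R);

*(c) every open half-space contains at least two elements of $H$.*

*Such sets exist, and each has exactly $n+3$ elements. One example is*
$$v_i=(-1)^i(1,i,\dots,i^{n-1}),\qquad i=1,\dots,n+3.$$

*Proof.* Theorem 3.4 gives (b) ⇒ (a), and Lemma 4.1 gives (a) ⇒ (c). Under (c), a hyperplane spanned by $n-1$ elements of $H$ has two further elements on each side. So $H$ has $d=n+3$ elements.

To check (c) for the example, let $p$ be a polynomial of degree less than $n$ with $(-1)^ip(i)\ge0$ for all $i$ except possibly $i=j$. The finite difference
$$\sum_{i=1}^{d}\binom{n+2}{i-1}(-1)^ip(i)(i-j)^2$$
is zero, and all its terms are non-negative. Thus $p$ has $n+2$ roots, so $p=0$.

It remains to prove (c) ⇒ (b).

(i) *The associated polygon.* Rescale the elements $v_1,\dots,v_d$ of $H$ so that $\sum v_i=0$. The image of $u\mapsto(v_iu)_i$ has a three-dimensional orthogonal complement in $\mathbb R^d$, containing $(1,\dots,1)$. The image is therefore the space of affine dependences of some points $c_1,\dots,c_d\in\mathbb R^2$.

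By (c), each non-zero dependence has at least two positive and two negative entries. Hence any $n$ of the $v_i$ are independent, no three of the $c_i$ are collinear, and no $c_i$ lies in the convex hull of the others. The $c_i$ are thus the vertices of a convex polygon. Number them cyclically, with indices modulo $d$.

For any four indices there is $u\ne0$, unique up to a scalar, with $v_iu=0$ at all other indices. Its four non-zero values alternate in sign, because the diagonals of a convex quadrilateral cross. Let $u_a$ be such a vector for the indices $a,a+1,a+2,a+3$.

(ii) *If $Q$ is admissible, then $v_jQ(u_a)=0$ for all $j\notin\{a,\dots,a+3\}$.*

By renumbering, take $a=1$. Put $u=u_1$ and $J=\{5,\dots,d\}$. Changing the sign of $u$ if necessary and rescaling $v_1,\dots,v_4$ by positive factors, we arrange $v_ku=(-1)^k$ for $k\le4$.

Choose $e_j$, for $j\in J$, with $v_ie_j=\delta_{ij}$ for $i\in J$. Together with $u$ these vectors form a basis. There are numbers $s_{kj}$ such that

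$$(-1)^kv_k\Big(zu+\sum_{j\in J}x_je_j\Big)=z-\sum_{j\in J}s_{kj}x_j\qquad(k=1,\dots,4).\tag{9}$$

The vector $e_j+s_{kj}u$ has non-zero values only at $j$ and at the three indices in $\{1,2,3,4\}\setminus\{k\}$. Its value at $j$ is positive, so the other three have signs $-,+,-$ in order. For $k\le3$, its value at $k+1$ therefore has sign $(-1)^k$. By (9) this value is $(-1)^{k+1}(s_{kj}-s_{k+1,j})$. Hence each quadruple $s^j=(s_{1j},\dots,s_{4j})$ is strictly increasing.

Choose $m\in J$ minimizing $\chi(s^m)$, and put $t=s^m$. Write
$$Q(e_m+\tau u)=p(\tau)u+\sum_{j\in J}p_j(\tau)e_j.$$
The polynomials $p$ and $p_j$ have degree at most two. The coefficient of $\tau^2$ in $p_j$ is $v_jQ(u)$, which is non-negative by (2). For $j\ne m$ we have $v_j(e_m+\tau u)=0$, so $p_j\ge0$ on $\mathbb R$. Since $v_k(e_m+t_ku)=0$, (2) and (9) also give
$$(-1)^k\Big(p(t_k)-\sum_{j\in J}s_{kj}p_j(t_k)\Big)\ge0\qquad(k=1,\dots,4).$$

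The weight $\omega_k$ of Lemma 4.3 has sign $(-1)^k$. For a polynomial $q$ of degree at most three, $\sum\omega_kq(t_k)$ is the coefficient of $\tau^3$ in $q$. Multiplying the last inequalities by $|\omega_k|$ and adding, we obtain

$$v_mQ(u)+\sum_{j\in J\setminus\{m\}}\ \sum_{k=1}^4\omega_ks_{kj}p_j(t_k)\le0.\tag{10}$$

By Lemma 4.3 each inner sum is non-negative. Hence $v_mQ(u)=0$, and $p_j=0$ whenever $\chi(s^j)>\chi(t)$. Since $m$ may be any minimizing index, $v_jQ(u)=0$ for every $j\in J$.

(iii) *Conclusion.* Let $Q$ be admissible, and fix $i$. The vectors $u_{i+1},\dots,u_{i+n-1}$ lie in $\ker v_i$. Their values under $v_{i+1},\dots,v_{i+n-1}$ form a triangular matrix with non-zero diagonal, so they are a basis of $\ker v_i$.

The form $v_iQ$ is positive semidefinite on $\ker v_i$, and by (ii) it vanishes on this basis. It therefore vanishes on $\ker v_i$. By Lemma 4.2, $Q$ is trivial. □

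**REMARK 4.5.** The passage to a polygon in (i), and the existence of $n+3$ vectors with property (c), are due to Gale [9]. Lemma 4.3 is essentially Löwner's criterion for matrix monotonicity of order two [13], in the divided-difference form used by Heinävaara [11].

By Lemma 4.2, the set $\{\pm v_1,\dots,\pm v_{n+2}\}$ satisfies (R) when any $n$ of the $v_i$ are independent. Its $2n+4$ conditions require $n+2$ families of level sets to be flat, as in web geometry [5]. The sets in Theorem 4.4 impose only $n+3$ conditions and contain no pair $\pm v$.

### (B) Larger generating sets

For two equality constraints there is a complete answer.

**THEOREM 4.6.** *For a generating set $H\subset\mathbb R^2$, finite or infinite, the following are equivalent:*

*(a) $H$ is rigid;*

*(b) $H$ satisfies* (R);

*(c) no non-zero real cubic form is non-negative on $H$.*

*Proof.* For a quadratic map $Q$ and $v=(v_1,v_2)$, put $c_Q(v)=vQ(-v_2,v_1)$. Then $Q$ is admissible exactly when the cubic form $c_Q$ is non-negative on $H$. If $c_Q=0$, then $Q$ is trivial by Lemma 4.2. So (c) ⇒ (b), and (b) ⇒ (a) by Theorem 3.4.

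Now let $c\ne0$ be a cubic form which is non-negative on $H$. There are two cases.

(i) *The form $c$ does not have three pairwise independent real linear factors.* Then $c(v)=(vw)q(v)$, where $w\ne0$ and $q$ is a non-zero positive semidefinite form. The elements of $H$ with $vw<0$ are zeros of $q$, so they lie on one ray. By Lemma 4.1, $H$ is not rigid.

(ii) *The form $c$ has three such factors.* Scale them so that their sum is zero, and change all three signs if necessary. Then $c$ is a positive multiple of $\zeta_0\zeta_1\zeta_2$, where $\zeta_i=vw_i$ and $w_0+w_1+w_2=0$. For $v\in H$, at most one $\zeta_i$ is positive. On the positive quadrant put
$$g(x)=(\log x_1)w_1+(\log x_2)w_2.$$
This map is full and is not linear-fractional.

If $\zeta_1,\zeta_2\le0$, then $vg$ is convex. If $\zeta_1>0$, then $\sigma=-\zeta_2/\zeta_1\in[0,1]$, and the sublevel sets of $vg$ are the convex sets $\{x_1\le\lambda x_2^\sigma\}$ with $\lambda>0$. The case $\zeta_2>0$ is symmetric. So $g$ is $H$-QCX, and $H$ is not rigid. □

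**REMARK 4.7.** The logarithmic map comes from the classical hexagonal web formed by three pencils of lines [5].

The counterexamples in Lemma 4.1 and Theorem 4.6 are analytic local diffeomorphisms. Their scalarizations by elements of $H$ are QCX with non-vanishing gradient, and hence are PCX(Dini). Thus Theorems 4.4 and 4.6 remain true if rigidity is tested only on analytic maps with pseudoconvex scalarizations.

As an illustration, the vertices of a regular $m$-gon centred at $0$ form a rigid set exactly when $m\notin\{3,4,6\}$. For $m\ge4$ every cubic form sums to zero over the vertices, so (c) holds exactly when they span at least four lines. The case $m=3$ is covered by Theorem 4.4.

In higher dimensions a non-trivial admissible $Q$ need not come from a map.

**PROPOSITION 4.8.** *There is a finite rigid set in $\mathbb R^5$ which does not satisfy* (R).

*Proof.* Let $a_1,a_2,b_1,b_2,b_3$ be a basis, and put $a_3=-a_1-a_2$. In each plane $E_i=\operatorname{span}\{a_i,b_i\}$ choose a rigid set $H_i$ of five vectors. Let $H$ be their union.

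Put $\ell_1=a_2$, $\ell_2=-a_1$ and $\ell_3=0$. Since $\sum(\ell_iu)(a_iu)=0$, the rule
$$vQ(u)=(\ell_iu)(vu)\qquad(v\in E_i)$$
consistently defines a quadratic map. It is admissible and not trivial.

Now let $g$ be full and $H$-QCX. Each map $(a_ig,b_ig)$ is full, so it is linear-fractional, with denominator $\alpha_i$ say. Write $a_ig=\beta_i/\alpha_i$, and regard $\alpha_i$ and $\beta_i$ as linear functionals on $X\times\mathbb R$. From $\sum a_ig=0$ we obtain the identity
$$\beta_1\alpha_2\alpha_3+\alpha_1\beta_2\alpha_3+\alpha_1\alpha_2\beta_3=0.$$
Restricting it to $\ker\alpha_i$ shows that $\alpha_i$ is proportional to $\beta_i$ or to another $\alpha_j$. The first is impossible, because $a_ig$ is not constant. Hence all three denominators are proportional, and $g$ is linear-fractional. □

### (C) Optimality conditions

Consider the program

(P)  $\underset{x\in X_0}{\text{Minimize}}\ f(x)$ subject to $g(x)=0$,

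where $f:X_0\to\mathbb R$ and $g:X_0\to\mathbb R^n$. As in [10], $f$ is *quasidifferentiable* at $a$ if its directional derivative $f'(a,\cdot)$ exists and is the support function of a non-empty weak* compact convex set $\tilde\partial f(a)$.

**THEOREM 4.9.** *Let $H$ be rigid. Let $g$ be continuous and full, with $vg$ PCX(Dini) for each $v\in H$. Then $g$ is linear-fractional, and it is affine if $X_0=X$.*

*Suppose also that $f$ is quasidifferentiable at a feasible point $a$. If* (P) *has a local minimum at $a$, then there is $\bar v\in\mathbb R^n$ such that*

$$0\in\tilde\partial f(a)+\bar v\,g'(a).\tag{11}$$

*If $f$ is PCX(Dini), then* (11) *implies that $a$ is a global minimum.*

*Proof.* The map $g$ is $H$-QCX, hence linear-fractional. A denominator which is positive on all of $X$ is constant.

Put $M=g'(a)$. Then $g$ has the form (8), so the feasible set is $X_0\cap(a+\ker M)$. At a local minimum we therefore have $f'(a,z)\ge0$ for all $z\in\ker M$.

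If (11) failed, we could strictly separate $\tilde\partial f(a)$ from the weak* closed subspace $\{vM:v\in\mathbb R^n\}$. This would give $z\in\ker M$ with $f'(a,z)<0$, a contradiction.

Conversely, (11) gives $f'(a,x-a)\ge0$ for every feasible $x$. If $f$ is PCX(Dini), then $f(x)\ge f(a)$. □

**REMARK 4.10.** When $S=\{0\}$, no scalarization is negative at a feasible point. The constraint then enters [10, Theorem 4.8] only through the normal cone of the feasible set. For a full map and a rigid generating set, (11) expresses that term by an ordinary Lagrange multiplier, and the differentiability of $g$ is a conclusion.

## References

[1] G. Alberti, "Rank one property for derivatives of functions with bounded variation", *Proc. Roy. Soc. Edinburgh Sect. A* 123 (1993), 239-274.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, (Oxford University Press, Oxford, 2000).

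[3] S. Artstein-Avidan, D.I. Florentin and V.D. Milman, "Order isomorphisms on convex functions in windows", arXiv:1510.03632.

[4] S. Artstein-Avidan and B.A. Slomka, "The fundamental theorems of affine and projective geometry revisited", arXiv:1604.01762.

[5] W. Blaschke and G. Bol, *Geometrie der Gewebe*, (Springer, Berlin, 1938).

[6] J.M. Borwein and H. Wolkowicz, "Characterization of optimality without constraint qualification for the abstract convex program", *Math. Programming Study* 19 (1982), 77-100.

[7] B.D. Craven, B.M. Glover and S. Zlobec, "On minimization subject to cone constraints", *Numer. Funct. Anal. Optim.* 6 (1983), 363-378.

[8] J.-P. Crouzeix, "Continuity and differentiability properties of quasiconvex functions on $R^n$", in *Generalized Concavity in Optimization and Economics*, S. Schaible and W.T. Ziemba (eds.), Academic Press, New York, 1981, 109-130.

[9] D. Gale, "Neighboring vertices on a convex polyhedron", in *Linear Inequalities and Related Systems*, H.W. Kuhn and A.W. Tucker (eds.), Princeton University Press, 1956, 255-263.

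[10] B.M. Glover, "Generalized convexity in nondifferentiable programming", *Bull. Austral. Math. Soc.* 30 (1984), 193-218.

[11] O. Heinävaara, "Local characterizations for the matrix monotonicity and convexity of fixed order", *Proc. Amer. Math. Soc.* 146 (2018), 3791-3799.

[12] S. Karamardian, "Strictly quasiconvex (concave) functions and duality in mathematical programming", *J. Math. Anal. Appl.* 20 (1967), 344-358.

[13] K. Löwner, "Über monotone Matrixfunktionen", *Math. Z.* 38 (1934), 177-216.

[14] Zs. Páles, "Characterization of segment and convexity preserving maps", arXiv:1212.1268.

[15] H.M. Reimann, "Ordinary differential equations and quasiconformal mappings", *Invent. Math.* 33 (1976), 247-270.

[16] O. Savin, "Small perturbation solutions for elliptic equations", *Comm. Partial Differential Equations* 32 (2007), 557-578.

[17] B. Shiffman, "Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball", *Enseign. Math.* 41 (1995), 201-215.
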